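\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{mclt}{Martingale CLT}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\epsilon}{\varepsilon}

\title{A SHORT PROOF OF THE LIMIT THEOREMS FOR\\ AIR MARKOV CHAIN MONTE CARLO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Chimisov, {\L}atuszy\'nski and Roberts on Adapted Increasingly Rarely Markov Chain Monte Carlo (AirMCMC): under simultaneous minorisation and geometric drift, the sample average satisfies a Mean Squared Error (MSE) bound, the Weak and Strong Laws of Large Numbers (WLLN, SLLN) and the Central Limit Theorem (CLT). Once a constant is added to the drift function, the residual kernel is a strict contraction, and the rest follows from textbook facts about martingales. No regeneration and no convergence theorem for Markov chains is used. The SLLN is obtained for every polynomial growth rate of the lags, and the CLT without a moment condition on regeneration tours. The argument also proves the versions of the theorem for local geometric drift and for polynomial drift.
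\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Suppose that we wish to compute $\pi(f)=\int_\X f\,\mathrm d\pi$, where $\pi$ is a probability distribution on a measurable space $\X$. An adaptive MCMC algorithm has a collection of $\pi$-invariant kernels $\{P_\gamma\}_{\gamma\in\Gamma}$ at its disposal. It chooses among them in the light of its own output $X_0,X_1,\dots$, and returns
\[
\hat\pi_N(f):=\frac1N\sum_{j=0}^{N-1}f(X_j).
\]
The output is not a Markov chain, so the classical limit theorems do not apply to it.

In the AirMCMC algorithms of Chimisov, {\L}atuszy\'nski and Roberts \cite{CLR}, the kernel may change only at the times $N_k:=n_1+\dots+n_k$, where the lags $n_k$ are prescribed positive integers and $N_0:=0$. Write $\theta_j$ for the parameter in use at time $j$, denoted by $\overline\gamma$ in \cite{CLR}. By an \emph{Air process} we mean a sequence $(X_j,\theta_j)$, adapted to a filtration $\{\F_j\}$, such that
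\begin{equation}\label{air}
\P(X_{j+1}\in\cdot\mid\F_j)=P_{\theta_j}(X_j,\cdot),\qquad
\theta_j=\theta_{N_k}\ \text{ for }N_k\le j<N_{k+1}.
\end{equation}
The intervals $[N_k,N_{k+1})$ are called \emph{epochs}. The adaptation rule is arbitrary.

The main result of \cite{CLR}, Theorem 1 there, gives an MSE bound, the WLLN, the SLLN and the CLT for $\hat\pi_N(f)$ under a simultaneous geometric drift condition. Its proof cuts every epoch into regeneration tours. Later work \cite{HLRR,HR,LV} analyses Air processes through the Poisson equation instead, but starts from a rate of convergence of $P_\gamma^n$ that is uniform in $\gamma$.

In this paper we prove the whole theorem with neither tours nor rates of convergence. If $P_\gamma(x,\cdot)\ge\delta\nu$ on a set $C$ and $P_\gamma V\le\lambda V+bI_C$, then the residual kernel $P_\gamma-\delta I_C\otimes\nu$ contracts the function $V+b/\delta$. The Poisson equation is therefore solved by a Neumann series, which is automatically bounded uniformly in $\gamma$ and continuous in the kernel. We use the resulting martingale decomposition twice. Its second moment gives the MSE bound and both laws of large numbers. Its first moment gives the uniform integrability needed for the CLT.

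Section \ref{sec:example} shows why rates of convergence have to be avoided. The results are stated in Section \ref{sec:theory}, compared with earlier work in Section \ref{sec:compare} and discussed in Section \ref{sec:discuss}. The proofs are in Section \ref{sec:proofs}. That of the main theorem is complete by the end of Section \ref{ssec:proof1}; what follows concerns only the other two drift conditions.

\section{Motivating Example}\label{sec:example}

Let $\pi$ be uniform on $\X=\{0,1\}$. For $\gamma\in(0,1/2]$, let $P_\gamma$ stay put with probability $\gamma$ and move otherwise. These kernels are irreducible and aperiodic. They satisfy the minorisation and drift conditions above with
\[
C=\{0\},\quad \nu(\{1\})=1,\quad \delta=\tfrac12,\quad V(0)=1,\quad V(1)=2,\quad \lambda=\tfrac34,\quad b=2,
\]
so Theorem 1 of \cite{CLR} covers them. However, for $f(x)=(-1)^x$ we have $P_\gamma^nf=(2\gamma-1)^nf$. No rate of convergence holds uniformly in $\gamma$, and the usual solution $\sum_nP_\gamma^nf$ of the Poisson equation cannot be bounded uniformly term by term. The residual kernel, by contrast, loses half of its mass on each visit to $0$, whatever the value of $\gamma$.

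\section{AirMCMC Theory}\label{sec:theory}

Throughout, $(\gamma,x)\mapsto P_\gamma(x,A)$ is jointly measurable, and open subsets of $\Gamma$ are measurable whenever $\Gamma$ has a topology. For $G:\X\to[1,\infty)$, let $L_G$ be the Banach space of measurable functions with $\|h\|_G:=\sup_x|h(x)|/G(x)<\infty$. We say that $P_\gamma$ is \emph{continuous in $G$-norm} if $\gamma\mapsto P_\gamma$ is continuous for the operator norm on $L_G$.

We write $\sigma^2(f,P_\gamma)$ for the variance in the CLT for the non-adaptive chain with kernel $P_\gamma$. When $\sigma^2$ is random, $N(0,\sigma^2)$ denotes the law with characteristic function $t\mapsto\E e^{-t^2\sigma^2/2}$. The following conditions come from \cite{CLR}.

\begin{assumption}[Invariance and Small Set]\label{a:small}
Every $P_\gamma$ is $\pi$-invariant. There are a set $C$ with $\pi(C)>0$, a probability measure $\nu$ and $\delta>0$ such that $P_\gamma(x,\cdot)\ge\delta\nu$ for all $x\in C$ and $\gamma\in\Gamma$.
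\end{assumption}

\begin{assumption}[Simultaneous Geometric Drift]\label{a:geo}
For some $V:\X\to[1,\infty)$, $\lambda\in(0,1)$ and $b\in[0,\infty)$, all the kernels satisfy $P_\gamma V\le\lambda V+bI_C$.
\end{assumption}

\begin{assumption}[Simultaneous Polynomial Drift]\label{a:poly}
For some $V:\X\to[1,\infty)$, $\alpha\in(0,1)$, $c>0$ and $b\in[0,\infty)$, all the kernels satisfy $P_\gamma V\le V-cV^\alpha+bI_C$.
\end{assumption}

\begin{assumption}[Local Simultaneous Geometric Drift]\label{a:local}
Each $\gamma\in\Gamma$ has an open neighbourhood $O_\gamma$ such that the kernels indexed by $O_\gamma$ satisfy Assumption \ref{a:geo} with some $V_\gamma$, $\lambda_\gamma$ and $b_\gamma$.
\end{assumption}

Of the lags we require that, for some $c_1>0$ and $\beta>0$,
\begin{equation}\label{lags}
n_k\ge c_1k^\beta,\qquad k\ge1.
\end{equation}

\subsection{Simultaneous Geometric Drift}

\begin{theorem}\label{t:geo}
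Consider an Air process satisfying Assumptions \ref{a:small} and \ref{a:geo} and condition \eqref{lags}. Let $\E V(X_0)<\infty$ and $\|f\|_{V^{1/2}}<\infty$.
\begin{enumerate}[label=\roman*)]
\item For every $\beta>0$,
\[
\E\big[\hat\pi_N(f)-\pi(f)\big]^2=\mathcal O\Big(N^{-\min\{1,\,2\beta/(1+\beta)\}}\Big),
\]
and hence the WLLN holds.
\item For $\beta\ge1$, the MSE is $\mathcal O(1/N)$.
\item For every $\beta>0$, $\hat\pi_N(f)\to\pi(f)$ almost surely.
\item Let $\beta>1$, let $\Gamma$ be a metric space and let $P_\gamma$ be continuous in $V^{1/2}$-norm. If $\theta_j$ converges almost surely to a possibly random $\gamma_\infty\in\Gamma$, then
\begin{equation}\label{clt}
\sqrt N\big(\hat\pi_N(f)-\pi(f)\big)\xrightarrow{\ d\ }N\big(0,\sigma^2(f,P_{\gamma_\infty})\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
This contains Theorem 1 of \cite{CLR}, which in addition assumes irreducibility, aperiodicity and $n_k\le c_2k^\beta$. There, iii) also requires $\beta>1/2$, while iv) requires a positive limiting variance and a uniformly bounded moment of order greater than two for the sum of $f$ over a regeneration tour (Assumption 5 of \cite{CLR}).
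\end{remark}

\subsection{Local Simultaneous Geometric Drift}

Under the local condition, the algorithm of \cite{CLR} adapts only while the chain is in a given set $B$. That is, $\theta_{j+1}=\theta_j$ unless $X_{j+1}\in B$.

\begin{theorem}\label{t:local}
Consider an Air process of this kind satisfying Assumptions \ref{a:small} and \ref{a:local} and condition \eqref{lags}, with $\Gamma$ compact. Suppose that $\sup_BV_\gamma$, $\E V_\gamma(X_0)$ and $\|f\|_{V_\gamma^{1/2}}$ are finite for each $\gamma$. Then i)--iv) of Theorem \ref{t:geo} hold, where in iv) the continuity of $P_\gamma$ at each point $\gamma^\star$ is required in $V_{\gamma^\star}^{1/2}$-norm.
\end{theorem}

\begin{remark}
This is Theorem 2 of \cite{CLR}, with the same hypotheses removed. We read its condition $\E V(X_0)<\infty$ as referring to each $V_\gamma$, and its $\gamma_\infty$ as the limit of the parameter in use.
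\end{remark}

\subsection{Simultaneous Polynomial Drift}

\begin{theorem}\label{t:poly}
Consider an Air process satisfying Assumptions \ref{a:small} and \ref{a:poly} with $\alpha>2/3$, and condition \eqref{lags}. Put $F:=V^{3\alpha/2-1}$. Let $\E V(X_0)<\infty$ and $\|f\|_F<\infty$.
\begin{enumerate}[label=\roman*)]
\item For every $\beta>0$, the MSE is $\mathcal O(N^{-\beta/(1+\beta)})$, and hence the WLLN holds.
\item For every $\beta>0$, $\hat\pi_N(f)\to\pi(f)$ almost surely.
\item Let $\beta>1$, let $\Gamma$ be a metric space and let $P_\gamma$ be continuous in $F$-norm. If $\theta_j$ converges almost surely to a possibly random $\gamma_\infty\in\Gamma$, then \eqref{clt} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains Theorem 3 of \cite{CLR}, in which the WLLN, SLLN and CLT require $\beta$ to exceed $\frac{\alpha}{4\alpha-2}$, $\frac12+\frac{\alpha}{4\alpha-2}$ and $1+\frac{\alpha}{2\alpha-1}$, respectively.
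\end{remark}

\section{Comparison with available proofs}\label{sec:compare}

The proof in \cite{CLR} develops the regenerative approach of Gilks, Roberts and Sahu \cite{GRS}. It continues each epoch by an auxiliary split chain and divides the sum into four parts. These are handled with Wald's identities, a renewal estimate and the nonasymptotic bounds of \cite{LMN}, and continuity of the variance is taken from the perturbation theory of \cite{GM}. Bell, {\L}atuszy\'nski and Roberts \cite{BLR} follow the same regenerative route for stereographic samplers. None of these ingredients is needed below.

Closest to our proof are those of Hofstadler, {\L}atuszy\'nski, Roberts and Rudolf \cite{HLRR}, Laitinen and Vihola \cite{LV}, and Hofstadler and Rudolf \cite{HR}. They use the martingale decomposition introduced into adaptive MCMC by Andrieu and Moulines \cite{AM}, and observe that rare adaptation makes most of the remainder cancel. Our identity \eqref{decomp} is theirs. All three solve the Poisson equation by $\sum_nP_\gamma^n(f-\pi(f))$, and so need a uniform rate of convergence. The detailed proofs in \cite{LV} assume simultaneous uniform ergodicity and bounded $f$. The MSE bounds in \cite{HR}, given for $\beta=1$, assume a simultaneous Wasserstein contraction. In Section 4.2 of \cite{HLRR}, almost sure rates for $|f|\le V^{1/p}$, $p>2$, are deduced from a drift condition through Baxendale's quantitative ergodic theorem \cite{Bax}, under the further conditions $\nu(C)=1$ and $\sup_CV<\infty$.

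Relative to that route, the one-line inequality \eqref{contract} replaces the ergodic theorem, and it also applies to the kernels of Section \ref{sec:example}. No separate perturbation estimate for the Poisson equation is needed. A single maximal inequality gives i)--iii). Finally, Lemma \ref{l:sums}(a) lets the CLT reach the boundary case $|f|\le V^{1/2}$, where the drift condition leaves no spare moment for the Lindeberg condition.

The facts we use about a single kernel are not new, although we prove them. Solving the Poisson equation with the residual kernel goes back to Nummelin \cite{Num}, and explicit bounds are due to Herv\'e and Ledoux \cite{HL25} and to Glynn, Lin and Liu \cite{GLL}. The function $V+b/\delta$ appears in Proposition 2.1 of \cite{GLL}. In \cite{HL24} the residual kernel is shown to contract a suitable power of $V$, and modifying the weight by a constant to get a one-step contraction is the device of Hairer and Mattingly \cite{HM}. Applying a law of large numbers to the conditional variances is standard in adaptive CLTs \cite{AM,FMPV}. In the polynomial case we take powers of the drift function as Jarner and Roberts \cite{JR} do; see \cite{AF} for martingale methods in that setting.

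Recently, Waagepetersen, Agrawal, Roberts and Yang \cite{WARY} have given conditions for an AirMCMC CLT for square integrable functions, which they state include the conditions based on $V$-norms. We do not pursue that extension, and have not compared its proof with ours in detail.

\section{Discussion}\label{sec:discuss}

The proof does not need the chain to approach equilibrium within an epoch. It needs only that a change of kernel adds $\mathcal O(1)$ in mean to the sum, and that there are few changes. This explains why aperiodicity and upper bounds on the lags play no part. For the same reason the method says nothing about convergence of the law of $X_n$, the separate question treated in Theorems 4 and 5 of \cite{CLR}. The one-step form of the minorisation, which is the form assumed in \cite{CLR}, is used in an essential way.

\section{Proofs for Section \ref{sec:theory}}\label{sec:proofs}

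Constants $K$ may change from line to line, but do not depend on $x$, $\gamma$ or time. Let $k(N):=\#\{i\ge0:N_i<N\}$ be the number of epochs begun before time $N$. Since \eqref{lags} gives $N_k\ge c_1k^{1+\beta}/(1+\beta)$,
\begin{equation}\label{count}
k(N)\le KN^{1/(1+\beta)}.
\end{equation}
A \emph{family} $h$ is a jointly measurable function $(\gamma,x)\mapsto h_\gamma(x)$. It is \emph{dominated by $G$} if $\sup_\gamma\|h_\gamma\|_G<\infty$. We write
\[
S_n(h):=\sum_{j<n}\big(h_{\theta_j}(X_j)-\pi(h_{\theta_j})\big),
\]
so that $\hat\pi_N(f)-\pi(f)=S_N(f)/N$. The residual kernel is
\[
Q_\gamma(x,\cdot):=P_\gamma(x,\cdot)-\delta I_C(x)\nu.
\]
It is nonnegative and has mass $1-\delta I_C(x)$. Besides Doob's $L^2$ inequality, we use the following standard result \cite[Corollary 3.1]{HH}.

\begin{mclt}
Let $D_j$ be square integrable and $\F_{j+1}$-measurable, with $\E[D_j\mid\F_j]=0$. Suppose that, for a finite random variable $\sigma^2$ and every $\epsilon>0$,
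\begin{equation}\label{conditions}
\frac1N\sum_{j<N}\E\big[D_j^2I_{\{|D_j|>\epsilon\sqrt N\}}\mid\F_j\big]\xrightarrow{P}0,
\qquad
\frac1N\sum_{j<N}\E[D_j^2\mid\F_j]\xrightarrow{P}\sigma^2.
\end{equation}
Then $N^{-1/2}\sum_{j<N}D_j\xrightarrow{d}N(0,\sigma^2)$.
\end{mclt}

\subsection{Proof of Theorem \ref{t:geo}}\label{ssec:proof1}

Put $U:=V+b/\delta$ and $W:=U^{1/2}$. These define the same norms as $V$ and $V^{1/2}$, up to constant factors. Iterating the drift condition gives $\E V(X_n)\le\lambda^n\E V(X_0)+b/(1-\lambda)$. The same bound for a fixed kernel, together with invariance, gives
\[
\pi(L\wedge V)\le\pi(L\wedge P_\gamma^nV)\le\pi\big(L\wedge(\lambda^nV+b/(1-\lambda))\big).
\]
Letting $n\to\infty$ and then $L\to\infty$, we conclude that
\begin{equation}\label{moments}
\sup_n\E U(X_n)<\infty,\qquad \pi(U)<\infty.
\end{equation}

\begin{lemma}\label{l:poisson}
Let $G$ be $U$ or $W$. The operator norms of the $Q_\gamma$ on $L_G$ are bounded by a constant less than one. If a family $h$ is dominated by $G$, then so is
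\begin{equation}\label{series}
g_\gamma:=\sum_{n\ge0}Q_\gamma^n\big(h_\gamma-\pi(h_\gamma)\big),
\end{equation}
and $g_\gamma-P_\gamma g_\gamma=h_\gamma-\pi(h_\gamma)$.
\end{lemma}

\begin{proof}
With $\rho:=(\lambda\delta+b)/(\delta+b)<1$, and because $V\ge1$,
\begin{equation}\label{contract}
Q_\gamma U\le\lambda V+bI_C+\frac b\delta(1-\delta I_C)=\lambda V+\frac b\delta\le\rho U.
\end{equation}
By Cauchy--Schwarz, $Q_\gamma W\le\sqrt\rho\,W$. This proves the first two claims. Since $g_\gamma-Q_\gamma g_\gamma=h_\gamma-\pi(h_\gamma)$,
\[
g_\gamma-P_\gamma g_\gamma=h_\gamma-\pi(h_\gamma)-\delta\nu(g_\gamma)I_C,
\]
where $\nu(|g_\gamma|)<\infty$ because $\delta\pi(C)\nu\le\pi$. Integrating against $\pi$ yields $\nu(g_\gamma)=0$.
\end{proof}

For such $h$ and $g$, the variables $D_j:=g_{\theta_j}(X_{j+1})-P_{\theta_j}g_{\theta_j}(X_j)$ are martingale differences by \eqref{air}, and
\begin{equation}\label{decomp}
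S_n(h)=\sum_{j<n}D_j+R_n,\qquad R_n:=\sum_{j<n}\big(g_{\theta_j}(X_j)-g_{\theta_j}(X_{j+1})\big).
\end{equation}
The family $P_\gamma g_\gamma=g_\gamma-h_\gamma+\pi(h_\gamma)$ is dominated by $G$, and $R_n$ telescopes within each epoch. Therefore
\begin{equation}\label{bounds}
|D_j|\le K\max\{G(X_j),G(X_{j+1})\},\qquad
|R_n|\le K\Big(G(X_n)+\sum_{i<k(n)}G(X_{N_i})\Big).
\end{equation}

\begin{lemma}\label{l:sums}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $h$ is dominated by $U$, then $|\E S_N(h)|\le Kk(N)$.
\item If $h$ is dominated by $W$, then $\E\max_{n\le N}S_n(h)^2\le K\big(N+k(N)^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use \eqref{moments} and \eqref{bounds}. For (a), note that $\E S_N(h)=\E R_N$. For (b), Doob's inequality gives $\E\max_{n\le N}(\sum_{j<n}D_j)^2\le4\sum_{j<N}\E D_j^2\le KN$, while by Cauchy--Schwarz
\[
\max_{n\le N}R_n^2\le K\sum_{n\le N}U(X_n)+Kk(N)\sum_{i<k(N)}U(X_{N_i}).\qedhere
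\]
\end{proof}

\noindent\textbf{Parts i)--iii).} Let $r:=\min\{1,2\beta/(1+\beta)\}>0$. By Lemma \ref{l:sums}(b) and \eqref{count},
\[
N^{-2}\,\E\max_{n\le N}S_n(f)^2\le KN^{-r}.
\]
This proves i) and ii). The bound is summable along $N=2^m$, so $2^{-m}\max_{n\le2^m}|S_n(f)|\to0$ almost surely, which proves iii).

\medskip
\noindent\textbf{Part iv).} We may assume that $\pi(f)=0$. Take $h=f$ and $G=W$ in \eqref{decomp}. As $\beta>1$, we have $\E|R_N|\le Kk(N)=o(\sqrt N)$, so it suffices to verify \eqref{conditions}.

For $L>0$ put
\[
u_L:=W^2I_{\{W>L\}},\qquad T_{N,L}:=\frac1N\sum_{j<N}(u_L+P_{\theta_j}u_L)(X_j).
\]
Lemma \ref{l:sums}(a), applied to the family $u_L+P_\gamma u_L$, shows that $\E T_{N,L}\to2\pi(u_L)$ as $N\to\infty$. Since $\pi(W^2)<\infty$,
\begin{equation}\label{tails}
\lim_{L\to\infty}\limsup_{N\to\infty}\E[1\wedge T_{N,L}]=0.
\end{equation}

\emph{The Lindeberg condition.} For fixed $L$ and large $N$, \eqref{bounds} gives
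\[
D_j^2I_{\{|D_j|>\epsilon\sqrt N\}}\le K\big(u_L(X_j)+u_L(X_{j+1})\big),
\]
with $K$ independent of $L$. The first average in \eqref{conditions} is then at most $KT_{N,L}$, so it tends to zero in probability by \eqref{tails}.

\emph{The conditional variances.} We have $\E[D_j^2\mid\F_j]=v_{\theta_j}(X_j)$, where $v_\gamma:=P_\gamma(g_\gamma^2)-(P_\gamma g_\gamma)^2$ satisfies $0\le v_\gamma\le KW^2$. Hence, with $K$ independent of $L$,
\[
\frac{|S_N(v)|}N\le\frac{|S_N(vI_{\{W\le L\}})|}N+K\big(T_{N,L}+\pi(u_L)\big).
\]
The family $vI_{\{W\le L\}}$ is bounded, so the first term on the right tends to zero in probability by Lemma \ref{l:sums}(b). By \eqref{tails}, $S_N(v)/N\xrightarrow{P}0$. The second average in \eqref{conditions} thus equals $N^{-1}\sum_{j<N}\pi(v_{\theta_j})+o_P(1)$.

\emph{The limit.} Invariance and $P_\gamma g_\gamma=g_\gamma-f$ give $\pi(v_\gamma)=2\pi(fg_\gamma)-\pi(f^2)$. Now $Q_\gamma$ differs from $P_\gamma$ by a fixed operator, and inversion of operators is continuous. So $g_\gamma=(\mathrm{Id}-Q_\gamma)^{-1}f$ is continuous in $\gamma$ as an element of $L_W$. As $\pi(W^2)<\infty$, the map $\gamma\mapsto\pi(v_\gamma)$ is continuous. Hence $\pi(v_{\theta_j})\to\pi(v_{\gamma_\infty})$ almost surely, and \eqref{conditions} holds with $\sigma^2=\pi(v_{\gamma_\infty})$. The special case $\theta_j\equiv\gamma$ shows that $\pi(v_\gamma)=\sigma^2(f,P_\gamma)$. \hfill$\square$

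\subsection{Proof of Theorem \ref{t:local}}

Cover $\Gamma$ by finitely many of the sets $O_\gamma$, and let $\lambda$ and $b$ be the largest of their drift constants. Let $\overline V_\gamma$ be the drift function of the first of these sets that contains $\gamma$. Then $P_\gamma\overline V_\gamma\le\lambda\overline V_\gamma+bI_C$. Only finitely many functions $\overline V_\gamma$ occur, so they are bounded on $B$ by a common constant $A$. Since the parameter changes only in $B$,
\[
\E\overline V_{\theta_{j+1}}(X_{j+1})\le\E\overline V_{\theta_j}(X_{j+1})+A\le\lambda\E\overline V_{\theta_j}(X_j)+b+A.
\]
With $U_\gamma:=\overline V_\gamma+b/\delta$, we obtain in place of \eqref{moments}
\[
\sup_j\E\big[U_{\theta_j}(X_j)+U_{\theta_j}(X_{j+1})\big]<\infty,\qquad\max_\gamma\pi(U_\gamma)<\infty.
\]

Lemma \ref{l:poisson} concerns one kernel at a time, and afterwards a function indexed by $\theta_j$ is evaluated only at $X_j$ and $X_{j+1}$. Section \ref{ssec:proof1} therefore applies with $U_\gamma$, $W_\gamma:=U_\gamma^{1/2}$ and $u_{\gamma,L}:=W_\gamma^2I_{\{W_\gamma>L\}}$ in place of $U$, $W$ and $u_L$, subject to two changes.

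First, Lemma \ref{l:sums}(a) now gives $\limsup_N\E T_{N,L}\le2\max_\gamma\pi(u_{\gamma,L})$. The maximum is over finitely many functions, so \eqref{tails} follows. Second, for continuity at $\gamma^\star$ we use the weight $G:=(V_{\gamma^\star}+b_{\gamma^\star}/\delta)^{1/2}$, for which $f\in L_G$ and $\pi(G^2)<\infty$. By \eqref{contract}, $Q_{\gamma^\star}$ has norm less than one on $L_G$, and hence so does $Q_\gamma$ for $\gamma$ near $\gamma^\star$. The series $g_\gamma=\sum_nQ_\gamma^nf$, which does not depend on the choice of weight, is thus continuous in $L_G$ at $\gamma^\star$. \hfill$\square$

\subsection{Proof of Theorem \ref{t:poly}}

The following lemma, proved in Appendix \ref{app}, takes the place of \eqref{moments}.

\begin{lemma}\label{l:poly}
In the setting of Theorem \ref{t:poly},
\[
\sum_{j\le N}\E V^\alpha(X_j)\le KN,\qquad\pi(V^\alpha)<\infty,\qquad\sup_n\E V^{1/2}(X_n)<\infty.
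\]
\end{lemma}

Keep $U=V+b/\delta$, but now put $W:=U^{\alpha/2}$, so that $1\le F\le W$ and $\pi(W^2)<\infty$. The computation in \eqref{contract} gives $Q_\gamma U\le U-aU^\alpha$, where $a:=c(1+b/\delta)^{-\alpha}$. For $0<\eta\le1$, concavity and then telescoping give
\begin{equation}\label{powers}
Q_\gamma U^\eta\le(Q_\gamma U)^\eta\le U^\eta-a\eta U^{\eta+\alpha-1},\qquad
\sum_{n\ge0}Q_\gamma^nU^{\eta+\alpha-1}\le\frac{U^\eta}{a\eta}.
\end{equation}
Take $\eta=\alpha/2$. If $h$ is dominated by $F$, the series \eqref{series} converges absolutely to a family dominated by $W$. It solves the Poisson equation as in Lemma \ref{l:poisson}, and so \eqref{decomp} and \eqref{bounds} hold with $G=W$.

\medskip
\noindent\textbf{Parts i) and ii).} By Cauchy--Schwarz, $\max_{n\le N}R_n^2\le Kk(N)\sum_{j\le N}W^2(X_j)$. Doob's inequality and Lemma \ref{l:poly} now give
\begin{equation}\label{polymax}
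N^{-2}\,\E\max_{n\le N}S_n(h)^2\le Kk(N)/N\le KN^{-\beta/(1+\beta)}.
\end{equation}
This proves i), and summing along $N=2^m$ proves ii).

\medskip
\noindent\textbf{Part iii).} Assume that $\pi(f)=0$. Since $W\le U^{1/2}$, Lemma \ref{l:poly} gives $\E|R_N|\le Kk(N)=o(\sqrt N)$. Also $P_\gamma W^2\le(U+b)^\alpha\le KW^2$. The proof of Theorem \ref{t:geo} iv) therefore applies, with \eqref{polymax} in place of Lemma \ref{l:sums}(b), once we establish \eqref{tails} and the continuity of $\pi(fg_\gamma)$.

\emph{The tail estimate.} Fix $\gamma$, and let $t:=u_L+P_\gamma u_L$ and $w:=\sum_nQ_\gamma^nt$. Then $0\le w\le KU$, by \eqref{powers} with $\eta=1$. As $\delta\pi(C)\nu=\pi-\pi Q_\gamma$, telescoping gives $\delta\nu(w)\le\pi(t)/\pi(C)=2\pi(u_L)/\pi(C)=:\epsilon_L$. Thus $t=w-Q_\gamma w\le w-P_\gamma w+\epsilon_L$, and
\[
\sum_{j<n}P_\gamma^jt\le KU+n\epsilon_L.
\]
Apply this to each epoch, conditionally on the past at its start. The function $y\mapsto1\wedge y$ is increasing, concave, subadditive and at most $\min\{y,\sqrt y\}$, so
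\[
\E[1\wedge T_{N,L}]\le\sum_{i<k(N)}\E\sqrt{KU(X_{N_i})/N}+\epsilon_L\le\frac{Kk(N)}{\sqrt N}+\epsilon_L.
\]
This implies \eqref{tails}.

\emph{Continuity.} For every $m\ge1$,
\[
\pi(fg_\gamma)=\sum_{n<m}\pi(fQ_\gamma^nf)+\pi(fQ_\gamma^mg_\gamma).
\]
The finite sum is continuous in $\gamma$, because $\pi(F^2)<\infty$ and the $Q_\gamma$ are bounded operators on $L_F$ that depend continuously on $\gamma$. By \eqref{powers}, $Q_\gamma^nW$ is nonincreasing in $n$, and so $mQ_\gamma^mW\le\sum_nQ_\gamma^nU^\alpha\le U/a$. The last term is therefore at most $K\pi(W\min\{W,U/m\})$ in absolute value. By dominated convergence it tends to zero, uniformly in $\gamma$. \hfill$\square$

\appendix
\section{Proof of Lemma \ref{l:poly}}\label{app}

Summing the drift inequality gives $c\sum_{j<N}\E V^\alpha(X_j)\le\E V(X_0)+bN$, which is the first claim. For a fixed kernel it reads $N^{-1}\sum_{j<N}P_\gamma^jV^\alpha\le(V/N+b)/c$. By invariance,
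\[
\pi(L\wedge V^\alpha)\le\pi\Big(L\wedge\frac{V/N+b}{c}\Big).
\]
Letting $N\to\infty$ and then $L\to\infty$ gives the second claim.

For the third we use time-dependent drift functions, in the spirit of \cite{DFMS}. Put
\[
q:=\frac1{2-2\alpha}>1,\qquad\ell_m:=(1+cm/q)^{-q},\qquad\psi_m(y):=\min\{\sqrt y,\ \ell_my\}.
\]
Each $\psi_m$ is concave, increasing and $\ell_m$-Lipschitz on $[0,\infty)$. We claim that
\[
\psi_m\big((y-cy^\alpha)^+\big)\le\psi_{m+1}(y),\qquad y\ge1.
\]
If $y\ge\ell_{m+1}^{-2}$, the right side is $\sqrt y$ and the claim is clear. Otherwise the right side is $\ell_{m+1}y$, and the claim follows from Bernoulli's inequality:
\[
\frac{\ell_{m+1}}{\ell_m}=\Big(1-\frac cq\,\ell_{m+1}^{1/q}\Big)^q\ge1-c\,\ell_{m+1}^{1/q}\ge1-cy^{\alpha-1}.
\]
Jensen's inequality and the drift condition now give
\[
\E\psi_m(V(X_{j+1}))\le\E\psi_{m+1}(V(X_j))+b\ell_m.
\]
Since $\psi_0(V)=V^{1/2}$, iteration yields $\E V^{1/2}(X_n)\le\E V^{1/2}(X_0)+b\sum_{m\ge0}\ell_m$. The series converges because $q>1$. \hfill$\square$

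\begin{thebibliography}{99}

\bibitem{AM} C. Andrieu and \'E. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. \emph{Ann. Appl. Probab.}, 16(3):1462--1505, 2006.

\bibitem{AF} Y. Atchad\'e and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. \emph{Bernoulli}, 16(1):116--154, 2010. Part II: arXiv:0911.0221.

\bibitem{Bax} P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.}, 15(1B):700--738, 2005.

\bibitem{BLR} C. Bell, K. {\L}atuszy\'nski, and G. O. Roberts. Adaptive stereographic MCMC. arXiv:2408.11780, 2024.

\bibitem{CLR} C. Chimisov, K. {\L}atuszy\'nski, and G. O. Roberts. Air Markov chain Monte Carlo. arXiv:1801.09309, 2018.

\bibitem{DFMS} R. Douc, G. Fort, \'E. Moulines, and P. Soulier. Practical drift conditions for subgeometric rates of convergence. \emph{Ann. Appl. Probab.}, 14(3):1353--1377, 2004.

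\bibitem{FMPV} G. Fort, \'E. Moulines, P. Priouret, and P. Vandekerkhove. A central limit theorem for adaptive and interacting Markov chains. arXiv:1107.2574, 2011.

\bibitem{GRS} W. R. Gilks, G. O. Roberts, and S. K. Sahu. Adaptive Markov chain Monte Carlo through regeneration. \emph{J. Amer. Statist. Assoc.}, 93(443):1045--1054, 1998.

\bibitem{GLL} P. W. Glynn, N. Lin, and Y. Liu. Computable bounds on the solution to Poisson's equation for general Harris chains. arXiv:2504.01703, 2025.

\bibitem{GM} P. W. Glynn and S. P. Meyn. A Liapounov bound for solutions of the Poisson equation. \emph{Ann. Probab.}, 24(2):916--931, 1996.

\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777, 2008.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, New York, 1980.

\bibitem{HL24} L. Herv\'e and J. Ledoux. Explicit bounds for spectral theory of geometrically ergodic Markov kernels and applications. \emph{Bernoulli}, 30(1):581--609, 2024.

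\bibitem{HL25} L. Herv\'e and J. Ledoux. Computable bounds for solutions to Poisson's equation and perturbation of Markov kernels. \emph{Bernoulli}, 2025.

\bibitem{HLRR} J. Hofstadler, K. {\L}atuszy\'nski, G. O. Roberts, and D. Rudolf. Almost sure convergence rates of adaptive increasingly rare Markov chain Monte Carlo. arXiv:2402.12122, version of February 2024.

\bibitem{HR} J. Hofstadler and D. Rudolf. Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018, 2026.

\bibitem{JR} S. F. Jarner and G. O. Roberts. Polynomial convergence rates of Markov chains. \emph{Ann. Appl. Probab.}, 12(1):224--247, 2002.

\bibitem{LV} P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.

\bibitem{LMN} K. {\L}atuszy\'nski, B. Miasojedow, and W. Niemiro. Nonasymptotic bounds on the estimation error of MCMC algorithms. \emph{Bernoulli}, 19(5A):2033--2066, 2013.

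\bibitem{Num} E. Nummelin. On the Poisson equation in the potential theory of a single kernel. \emph{Math. Scand.}, 68:59--82, 1991.

\bibitem{WARY} A. Waagepetersen, S. Agrawal, G. O. Roberts, and J. Yang. Beyond optimal scaling: adaptive high-dimensional sub-Cauchy sampling via geometry matching. arXiv:2612.18524, 2026.

\end{thebibliography}

\end{document}
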